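\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fq}{\overline{\mathrm{F}}}
\newcommand{\ps}{p^{\mathrm{bi}}}
\newcommand{\poi}{\mathrm{Poi}}
\newcommand{\bin}{\mathrm{Bin}}

\title{The Optimal Throughput of Adaptive Tree Algorithms with Successive Interference Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest throughput of a tree algorithm with successive interference cancellation whose splitting probabilities may depend on all past feedback. In our model the channel decodes up to $K$ simultaneous packets, each slot after the first splits one unresolved group by independent coin tosses, and the feedback does not reveal the sizes of unresolved groups. The optimum is $1/c_K$, where $c_K$ is the minimum of an explicit log-periodic function. It strictly exceeds $K\log 2$, is about $0.6931479$ for $K=1$, and is asymptotic to $K$. For $K=1$ and a fixed splitting vector, Vogel, Deshpande, Stefanovi\'c and Kellerer optimized the non-oscillating term of the mean resolution time and obtained $\log 2$. We include the oscillations, by defining throughput as a lower limit. Then no fixed vector attains $K\log 2$. Node-dependent probabilities chosen in advance can attain this value, but cannot exceed it.
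\end{abstract}

\begin{IEEEkeywords}
random access, splitting algorithms, interference cancellation, multi-packet reception, converse bounds.
\end{IEEEkeywords}

\section{Introduction}

When $n$ users collide on a shared channel, a tree algorithm separates them by repeated random splitting. Successive interference cancellation (SIC) lets the receiver recover one part of each split by subtraction. The resulting algorithm, SICTA, is due to Yu and Giannakis \cite{YG}. Its efficiency is measured by $n/L_n$, where $L_n$ is the mean length of the collision resolution interval (CRI).

Vogel, Deshpande, Stefanovi\'c and Kellerer \cite{VDSK} analysed SICTA when every group is split into $d$ parts according to one probability vector $p$. Their main theorem gives a closed formula for $L_n$ and writes $L_n/n$, up to $o(1)$, as a constant plus an oscillating term. It also shows that the constant has minimum $1/\log 2$, attained at $\ps_j=2^{-\min\{j,d-1\}}$. Two questions remain. What is the optimum when the oscillating term is counted? And what can be gained if $d$ and $p$ vary from node to node, or react to the feedback? This article answers both.

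Section~\ref{sec:results} contains the model and the theorems. Section~\ref{sec:background} relates the model to the channel and to earlier work. The proofs are in Section~\ref{sec:analysis}.

\subsection{Overview of the contributions}

The main contribution is a sharp converse. It holds for every way of choosing the splits from the feedback, even when $n$ is known, provided that the sizes of unresolved groups are not reported. It also holds for every number $K$ of packets that can be decoded at once; the setting of \cite{VDSK} is $K=1$. The proof glues two solutions of the functional equation of fair splitting into one convex function (Lemma~\ref{lem:W}). This function turns the run of any algorithm into a submartingale with bounded increments.

We then give one algorithm, independent of $n$, which needs at most $c_Kn+O(\log n)$ slots on average and so attains the optimum $1/c_K$. For $K=1$ the gain over $\log 2$ is only about $7.5\cdot10^{-7}$, and the point of the result is that nothing more can be gained. For large $K$ the gain over $K\log2$ approaches $44\%$.

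We also solve the optimization problem for two smaller classes: algorithms whose probabilities are fixed in advance for each node, and the algorithms of \cite{VDSK}. Finally, we treat Poisson arrivals and, for $K=1$, bound what could be gained if group sizes were reported.

\section{Results}\label{sec:results}

\subsection{A mathematical model for adaptive SICTA}

Fix an integer $K\ge1$. Each of $n$ users carries an independent uniform mark in $[0,1)$, which encodes its coin tosses. A \emph{cell} is a half-open interval $A$, and $N(A)$ is the number of marks in it. The cell is \emph{open} if $N(A)>K$ and \emph{closed} otherwise. The \emph{status} of a closed cell is the number $N(A)$. The status of an open cell is just the word ``open''.

After the first slot the only cell is $[0,1)$, and its status is announced. In each further slot, one open cell is cut into two cells, which replace it, and both statuses are announced. The CRI length $l_n$ is the number of slots until all cells are closed. We write
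\[
L_n=\E[l_n],\qquad \tau=\liminf_{n\to\infty}\frac{n}{L_n},
\]
and call $\tau$ the \emph{throughput}. We consider three nested classes of rules.
\begin{itemize}
\item An \emph{adaptive rule} selects the cell and the cut point as a measurable function of the announcements so far and of an independent random seed.
\item A \emph{static rule} fixes in advance an infinite binary tree of cells with root $[0,1)$, each cell being the disjoint union of its two children. It cuts every open cell into its children. The length of the cell at node $v$ is $w_v>0$.
\item A \emph{constant rule} is given by $d\ge2$ and a probability vector $p\in(0,1)^d$. It divides an open cell into pieces of relative lengths $p_1,\dots,p_d$, cutting from left to right and stopping as soon as the remainder is closed. Each open piece is treated in the same way.
\end{itemize}
For $K=1$ the constant rules are the algorithms of \cite{VDSK}; see Section~\ref{sec:sic}. The static rule which halves every open cell is the \emph{fair rule}. For every $d$, the constant rule $\ps$ is the fair rule, because each of its cuts halves the remainder.

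\subsection{Main results}

For $x>0$ define
\begin{equation}\label{eq:psi}
f(x)=\P(\poi(x)>K),\qquad \psi(x)=\frac1x\sum_{j\in\Z}2^jf(2^{-j}x),\qquad c_K=\min_{x>0}\psi(x).
\end{equation}
The minimum exists because $\psi$ is continuous and $\psi(2x)=\psi(x)$. Throughout, $C$ denotes a finite constant that depends only on $K$ and may change from line to line.

\begin{theorem}\label{thm:main}
The following hold for every $K\ge1$.
\begin{enumerate}
\item For every $n\ge2$, every adaptive rule (which may be chosen depending on $n$) and every $\delta>0$,
\[
\P(l_n\le c_Kn-\delta)\le \ex\sqrt n\,\ex^{-\delta^2/(Cn)}
\qquad\text{and}\qquad L_n\ge c_Kn-C\sqrt{n\log n}.
\]
\item There is an adaptive rule, not depending on $n$, with $L_n\le c_Kn+C\log n$ for all $n\ge2$. Hence the maximal throughput of adaptive rules is exactly $1/c_K$.
\item Every static rule has $\tau\le K\log2$, and there is a static rule with
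\[
\Big|L_n-\frac{n}{K\log2}\Big|\le1\qquad\text{for all }n>K.
\]
\item Every constant rule has $\tau<K\log2$. For each $d$, the supremum of $\tau$ over $p$ is $K\log2$. The rule $\ps$ has $\tau=1/\max\psi$ and is not a maximizer.
\item We have $K\log2<1/c_K\le K$, and $Kc_K\to1$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

Statement 1 is proved in Section~\ref{sec:min}, statement 2 in Section~\ref{sec:rule}, and statements 3--5 in Section~\ref{sec:asym}. Table~\ref{tab} compares the classes.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Rules & Supremum of $\tau$ & Attained & $K=1$ (rounded)\\ \hline
$\ps$ alone & $1/\max\psi$ & yes & $0.6931464$\\ \hline
Constant & $K\log2$ & no & $0.6931472$\\ \hline
Static & $K\log2$ & yes & $0.6931472$\\ \hline
Adaptive & $1/\min\psi$ & yes & $0.6931479$\\ \hline
\end{tabular}
\caption{The best throughput in each class.}\label{tab}
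\end{table}

For $K=1$, reporting the sizes of open cells cannot change the answer by much.

\begin{theorem}\label{thm:genie}
Let $K=1$, and suppose that the rule is told $N(A)$ for every current cell, open or closed. Then $n/L_n\le 84/121=0.6942\ldots$ for all $n\ge2$. Equality holds for the fair rule at $n=4$.
\end{theorem}

Our last result concerns users who arrive as a Poisson process of rate $\lambda$ per slot. Let the mark of a user be $\lambda$ times its arrival time, so that the marks form a unit-rate Poisson process on $[0,\infty)$. A \emph{splitting protocol} starts with no cells. In slot $t$ it stays idle, cuts an open cell, or \emph{admits} a new cell. An admitted cell is a subinterval of $[0,\lambda(t-1))$ disjoint from all current cells, and its status is announced. Decisions are taken as in an adaptive rule. This covers gated access, where all waiting users are admitted whenever no cell is open, and windowed access with fixed or adaptive windows. The backlog $B_t$ is the number of marks in $[0,\lambda t)$ that are not in a closed cell after slot $t$.

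\begin{theorem}\label{thm:mst}
If $\lambda>1/c_K$, then every splitting protocol has $\liminf_{t\to\infty}B_t/t>0$ almost surely. If $0<\lambda<1/c_K$, then gated access with the rule of Theorem~\ref{thm:main}(2) is stable: the numbers of users in successive CRIs form a positive recurrent Markov chain.
\end{theorem}

\section{Background}\label{sec:background}

\subsection{Tree algorithms}

Tree algorithms go back to Capetanakis \cite{Cap}. On the $K$-collision channel, all packets in a slot are decoded if there are at most $K$ of them, and none otherwise. Closed cells thus stand for decoded groups, and open cells for unresolved collisions. Given the feedback and the number of users in a cell, their marks are independent and uniform in it. Cutting the cell at relative position $q$ therefore amounts to letting each of these users retransmit independently with probability $q$.

\subsection{Successive interference cancellation}\label{sec:sic}

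With SIC, the receiver stores the signal of each open cell. When the left part transmits, the signal of the right part follows by subtraction, so a cut costs one slot. In SICTA the right part is examined only once the left part is decoded. Our model announces both statuses immediately, which can only help a rule. The rules we construct do not need this help: they can be run depth first, from left to right, if the number of decoded packets is broadcast.

To compare with \cite{VDSK}, let $K=1$ and let $n\ge2$ users fall into pieces with $I_1,\dots,I_d$ users. Let $M$ be the first $k$ with $I_1+\dots+I_k\ge n-1$. The split uses $\min\{M,d-1\}$ cuts, and the pieces after the $M$-th need none. Hence $l_n-1=\min\{M,d-1\}+\sum_{j\le M}(l_{I_j}-1)$, that is,
\[
l_n=\mathbf 1\{M<d\}+\sum_{j=1}^M l_{I_j}.
\]
This is the recursion that defines $d$-ary SICTA in \cite{VDSK}.

\subsection{Related work}

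Mathys and Flajolet \cite{MF} analysed the oscillation of $L_n/n$ for classical tree algorithms. The vector $\ps$ was proposed in \cite{DSGK} on the basis of simulations.

Apart from \cite{VDSK}, the closest work is that of Stefanovi\'c, Deshpande, G\"ursu and Kellerer \cite{SDGK} on binary SICTA for general $K$. They obtain the closed formula for $L_n$, the oscillating asymptotics of the fair rule, and stability bounds for gated and windowed access. It is implicit in their formulas that the fair rule with well-tuned windows approaches $1/c_K$. The new point here is that no splitting protocol does better. The arXiv version of \cite{SDGK} also asserts that $p=1/2$ minimizes $L_n$. By Theorem~\ref{thm:main}(4), this fails for infinitely many $n$. Jeon and Jin \cite{JJ} optimize size-dependent probabilities numerically for small groups, which is the setting of Theorem~\ref{thm:genie}.

Several ingredients are borrowed. The static rule in Theorem~\ref{thm:main}(3) cuts at the points $\log_2(2k-1)\bmod 1$, which de Bruijn and Erd\H os \cite{dBE} used to minimize the largest gap of a sequence on the circle. Dirichlet series of cell lengths \cite{CFV} and renewal theory \cite{Jan} are standard tools for tries. Estimating $n$ before splitting is an idea from \cite{GFL,CS}. The proof of Theorem~\ref{thm:genie} adapts Massey's method of linear bounds \cite{Mas}.

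Larger throughputs are known outside our model. For $K=1$, about $\frac43\log2$ is reached if the users themselves cancel interference from broadcast signals \cite{ATIC}. Coded random access, whose transmitting sets are not nested, approaches $1$ \cite{NP}.

\section{Analysis}\label{sec:analysis}

We write $c=c_K$ and $\Fq(k)=\sum_{j>k}p_j$.

\subsection{Closed formulas and functional equations}

For $n>K$ let $\varphi_n(u)=\P(\bin(n,u)>K)$. This is a beta distribution function on $[0,1]$, with
\begin{equation}\label{eq:beta}
\varphi_n'(u)=\frac{n!\,u^K(1-u)^{n-K-1}}{K!\,(n-K-1)!},\qquad \int_0^1\frac{\varphi_n'(u)}{u}\dd u=\frac nK.
\end{equation}
For a static rule set $R(u)=\#\{v:w_v\ge u\}$ and $\zeta(s)=\sum_vw_v^s$.

\begin{proposition}
For every static rule and $n>K$,
\begin{equation}\label{eq:Ln}
L_n=1+\sum_v\varphi_n(w_v)=1+\int_0^1R(u)\varphi_n'(u)\dd u.
\end{equation}
For a constant rule and $s>1$,
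\begin{equation}\label{eq:zeta}
\zeta(s)=\frac{\sum_{k=0}^{d-2}\Fq(k)^s}{1-\sum_{j=1}^dp_j^s},\qquad
L_n=1+\sum_{i=K+1}^n(-1)^{i-K-1}\binom ni\binom{i-1}K\zeta(i).
\end{equation}
\end{proposition}

For $K=1$, \eqref{eq:zeta} is the closed formula of \cite{VDSK}, and for $d=2$ it is that of \cite{SDGK}.

\begin{proof}
All ancestors of an open cell are open, so a cell of the tree is cut if and only if it is open. This gives \eqref{eq:Ln}. The cells of a constant rule have lengths $p_{j_1}\cdots p_{j_m}\Fq(k)$, one for each finite word $j_1\dots j_m$ and each $0\le k\le d-2$. Summing over these gives $\zeta$. The last formula follows from the inclusion--exclusion identity $\varphi_n(u)=\sum_{i>K}(-1)^{i-K-1}\binom ni\binom{i-1}Ku^i$.
\end{proof}

Next define
\[
V(x)=\sum_{j\ge0}2^jf(2^{-j}x),\qquad h(x)=\sum_{j\ge1}2^{-j}\big(1-f(2^jx)\big).
\]
The fair rule makes $V(x)$ cuts on average in a cell with $\poi(x)$ users. We have
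\begin{equation}\label{eq:fder}
f'(x)=\frac{x^K\ex^{-x}}{K!},\qquad f''(x)=\frac{x^{K-1}(K-x)\ex^{-x}}{K!}.
\end{equation}
Thus both series, and their first two termwise derivatives, converge locally uniformly on $(0,\infty)$. Moreover $V(x)=O(x^{K+1})$ as $x\to0$, and $0<h(x)\le1-f(2x)$. Directly from the definitions,
\begin{gather}
1+V(x)=x\psi(x)+h(x),\label{eq:Vpsi}\\
V(x)-2V(x/2)=f(x),\qquad 2h(x/2)-h(x)=1-f(x).\label{eq:fe}
\end{gather}
In particular, $\psi$ is twice continuously differentiable and $V(x)\le Cx$.

\subsection{Asymptotic analysis}\label{sec:asym}

We start with the fair rule.

\begin{lemma}\label{lem:fair}
Let $n\ge1$ and $0\le n'\le n$. Suppose that a cell contains a $\bin(n',\pi)$ number of independent uniform marks. The mean number of cuts that the fair rule makes in it differs from $V(n'\pi)$ by at most $\pi(3+\log_2n)$.
\end{lemma}

\begin{proof}
The mean is $\sum_{j\ge0}2^j\P(\bin(n',2^{-j}\pi)>K)$. The total variation distance between $\bin(n',w)$ and $\poi(n'w)$ is at most $\min\{w,n'w^2\}$ \cite{BH}. The difference is therefore at most $\pi\sum_{j\ge0}\min\{1,n2^{-j}\}\le\pi(3+\log_2n)$.
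\end{proof}

With $\pi=1$ and \eqref{eq:Vpsi}, we see that the fair rule satisfies
\begin{equation}\label{eq:fair}
L_n=n\psi(n)+O(\log n),\qquad\text{and}\qquad L_k-1\le Ck\quad\text{for all }k\ge0.
\end{equation}
Every tail of the sequence $\log_2n$ is dense modulo $1$, so its throughput is $1/\max\psi$.

\begin{lemma}\label{lem:fourier}
With $\omega=2\pi/\log2$,
\[
\psi(x)=\frac1{K\log2}\Big(1+\sum_{m\ne0}a_mx^{-i\omega m}\Big),\qquad
a_m=\frac{\Gamma(K+i\omega m)}{\Gamma(K)(1-i\omega m)}.
\]
In particular, $\min\psi<1/(K\log2)<\max\psi$.
\end{lemma}

\begin{proof}
Unfold the sum in \eqref{eq:psi} and integrate by parts. For $m\in\Z$ this gives
\[
\int_1^2\psi(x)x^{i\omega m-1}\dd x=\int_0^\infty f(x)x^{i\omega m-2}\dd x=\frac{\Gamma(K+i\omega m)}{K!\,(1-i\omega m)}.
\]
Dividing by $\log2$ yields the Fourier coefficients of $t\mapsto\psi(\ex^t)$. As $\Gamma$ has no zeros, this function is not constant. Its mean is $1/(K\log2)$.
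\end{proof}

For $K=1$ we have $|a_m|^2=\pi\omega m/((1+\omega^2m^2)\sinh(\pi\omega m))$. Hence $|a_1|\approx5.419\cdot10^{-7}$ and $\sum_{m\ge2}|a_m|<10^{-12}$, which gives the values in Table~\ref{tab}.

For other static rules we average over $n$, which removes the oscillation.

\begin{lemma}\label{lem:abel}
Every static rule satisfies
\[
\limsup_{n\to\infty}\frac{L_n}n\ge\frac1K\limsup_{s\downarrow1}\,(s-1)\zeta(s).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Ln}, $L_n$ is non-decreasing in $n$, so we may assume that every $L_n$ is finite. For $1<s<2$ and $n>K$ let
\[
\rho_n(s)=\frac{(s-1)(K-1)!}{\Gamma(K+1-s)}\,\frac{\Gamma(n-s)}{(n-1)!}>0.
\]
By \eqref{eq:beta} and the series $\sum_{m\ge0}\Gamma(m+a)(1-u)^m/m!=\Gamma(a)u^{-a}$ with $a=K+1-s$,
\[
\sum_{n>K}\rho_n(s)\frac{\varphi_n'(u)}n=\frac{s-1}K\,u^{s-1},\qquad 0<u<1.
\]
Multiplying by $K/u$ and integrating over $(0,1)$ shows that $\sum_n\rho_n(s)=1$. Integrating instead over $(0,w_v)$ and summing over $v$ gives
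\[
\sum_{n>K}\rho_n(s)\frac{L_n-1}n=\frac{(s-1)\zeta(s)}{Ks}.
\]
The claim follows because $\rho_n(s)\to0$ as $s\downarrow1$, for each fixed $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
The $2^j$ cells of generation $j$ have total length $1$. By convexity of $w\mapsto w^s$,
\[
\zeta(s)\ge\sum_{j\ge0}2^{j(1-s)}=\frac1{1-2^{1-s}}.
\]
Lemma~\ref{lem:abel} now gives $\tau\le K\log2$.

For the second claim, number the nodes $k=1,2,\dots$ so that $k$ has children $2k$ and $2k+1$. Put $w_k=\log_2(1+1/k)$. Then $w_1=1$ and $w_{2k}+w_{2k+1}=w_k$, so these lengths define a static rule. It has $R(u)=\lfloor1/(2^u-1)\rfloor$. Since $1/z-1/2\le1/(\ex^z-1)\le1/z$ for $z>0$,
\[
\Big|1+R(u)-\frac1{u\log2}\Big|\le1.
\]
Integrate against the probability density $\varphi_n'$ and use \eqref{eq:beta} and \eqref{eq:Ln}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(4)]
Let $H(p)=-\sum_jp_j\log p_j$ and $\alpha(p)=\sum_{k=0}^{d-2}\Fq(k)/H(p)$. By \eqref{eq:zeta}, $(s-1)\zeta(s)\to\alpha(p)$ as $s\downarrow1$. Hence $\tau\le K/\alpha(p)$ by Lemma~\ref{lem:abel}. With $\theta_k=p_{k+1}/\Fq(k)$, the chain rule for entropy reads
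\[
H(p)=\sum_{k=0}^{d-2}\Fq(k)\,H(\theta_k,1-\theta_k).
\]
So $\alpha(p)\ge1/\log2$, with equality only if all $\theta_k=1/2$, that is, for $p=\ps$. This recovers the minimization in \cite{VDSK} and shows that $\tau<K\log2$ for $p\ne\ps$. For $p=\ps$ we have $\tau=1/\max\psi<K\log2$ by \eqref{eq:fair} and Lemma~\ref{lem:fourier}.

It remains to find the supremum. Suppose that $\log p_1/\log p_2$ is irrational. The function $z(t)=\ex^{-t}R(\ex^{-t})$ is locally bounded, vanishes for $t<0$, and satisfies
\[
z(t)=z_0(t)+\sum_jp_j\,z(t+\log p_j),\qquad z_0(t)=\ex^{-t}\,\#\{0\le k\le d-2:\Fq(k)\ge\ex^{-t}\}.
\]
This is a renewal equation whose step distribution is non-arithmetic with mean $H(p)$, and $z_0$ is directly Riemann integrable. The key renewal theorem \cite[XI.1]{Fel} gives $z(t)\to H(p)^{-1}\int z_0=\alpha(p)$. Thus $uR(u)$ is bounded and tends to $\alpha(p)$ as $u\to0$.

By \eqref{eq:beta} and \eqref{eq:Ln}, $K(L_n-1)/n$ is the mean of $uR(u)$ under the $\mathrm{Beta}(K,n-K)$ law, which concentrates at $0$. Hence $\tau=K/\alpha(p)$. Such vectors $p$ come arbitrarily close to $\ps$, and $\alpha$ is continuous.
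\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(5)]
The strict inequality is in Lemma~\ref{lem:fourier}. A CRI ends with $l_n$ closed cells, so $l_n\ge n/K$. With \eqref{eq:fair} this gives $c_K=\liminf_n\psi(n)\ge1/K$.

Fix $0<t<1$ and put $u_j=2^{-j}t$. By Chernoff's bound, $V(tK)\le\sum_{j\ge0}2^j(u_j\ex^{1-u_j})^K$. This series converges for $K=2$, and each term decreases to $0$ as $K\to\infty$. So $V(tK)\to0$. By \eqref{eq:Vpsi}, $Kc_K\le(1+V(tK))/t$. Let $K\to\infty$ and then $t\to1$.
\end{proof}

\subsection{Minimization over adaptive rules}\label{sec:min}

Since $\psi(2x)=\psi(x)$, we can fix $x_*\in[K/2,K]$ with $\psi(x_*)=c$. Define
\[
U(x)=cx-1+h(x),\qquad
W(x)=\begin{cases}V(x),&0<x\le x_*,\\ U(x),&x>x_*.\end{cases}
\]

\begin{lemma}\label{lem:W}
The function $W$ is convex, $W(x)>cx-1$ for $x>0$, and
\begin{equation}\label{eq:bellman}
W(x+y)\le f(x+y)+W(x)+W(y)\qquad\text{for all }x,y>0.
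\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Vpsi}, $V(x)-U(x)=x(\psi(x)-c)$. This is non-negative and vanishes at $x_*$. Hence $V$ and $U$ have the same value and derivative at $x_*$, and $W(x)\ge U(x)>cx-1$ for all $x>0$.

By \eqref{eq:fder}, $f''\ge0$ on $(0,K]$ and $f''\le0$ on $[K,\infty)$. Therefore
\[
V''(x)=\sum_{j\ge0}2^{-j}f''(2^{-j}x)\ge0\quad(x\le K),\qquad
U''(x)=-\sum_{j\ge1}2^jf''(2^jx)\ge0\quad(x\ge K/2).
\]
The point $x_*$ lies in both ranges, so $W'$ is non-decreasing.

By \eqref{eq:fe}, both $V$ and $U$ solve $g(x)=f(x)+2g(x/2)$. For $x\le x_*$ this gives $W(x)=f(x)+2W(x/2)$. For $x>x_*$ it gives $W(x)=f(x)+2U(x/2)\le f(x)+2W(x/2)$. Apply this at $x+y$, and use $2W((x+y)/2)\le W(x)+W(y)$.
\end{proof}

Now let the marks form a unit-rate Poisson process. To a cell $A$ of length $x$ we give the \emph{score}
\[
S(A)=\begin{cases}-cN(A)&\text{if $A$ is closed},\\[1mm]
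\dfrac{W(x)-c\,\E[X;X>K]}{f(x)}&\text{if $A$ is open},\end{cases}
\]
where $X\sim\poi(x)$. The score is determined by the length and the status of $A$. For a fixed cell,
\begin{equation}\label{eq:score}
\E[S(A)]=W(x)-cx.
\end{equation}
The fraction in the definition is continuous in $x$ and tends to $-1$ as $x\to\infty$. As $x\to0$, its numerator is $O(x^{K+1})$, while $f(x)\sim x^{K+1}/(K+1)!$. Hence $|S(A)|\le b$ for a constant $b$ depending only on $K$.

\begin{proposition}\label{prop:sub}
Consider a splitting protocol, allowing it even to admit bounded cells outside $[0,\lambda(t-1))$. Let $\mathcal A_t$ be the set of current cells after slot $t$. Then
\[
Z_t=t+\sum_{A\in\mathcal A_t}S(A)
\]
is a submartingale for the filtration generated by the seed and the announcements. It has $Z_0=0$, and its increments are bounded by $\beta=1+3b$ in absolute value.
\end{proposition}

\begin{proof}
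A slot removes at most one cell and creates at most two, which bounds the increments.

Condition on the seed. There are finitely many histories of announcements up to slot $t$. Fix one of positive probability; it determines all cells formed so far. Every earlier cell is a union of cells of $\mathcal A_t$, so its status is determined by theirs. By induction over the slots, the history occurs if and only if each cell of $\mathcal A_t$ has its recorded status. Disjoint intervals carry independent Poisson processes. Given the history, the marks in an open cell $A\in\mathcal A_t$ are therefore Poisson conditioned only on $N(A)>K$, and the marks outside all cells are unconditioned.

There are three possible actions in slot $t+1$. An idle slot increases $Z$ by $1$. Admitting a cell of length $x$ has conditional mean increment $1+W(x)-cx>0$, by \eqref{eq:score} and Lemma~\ref{lem:W}.

Finally, suppose that $A$ is cut into $A'$ and $A''$, of lengths $x$ and $y$. Put $D=S(A')+S(A'')-S(A)$. Under the unconditioned Poisson law, $D=0$ whenever $A$ is closed. By \eqref{eq:score} and \eqref{eq:bellman}, the conditional mean increment is
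\[
1+\E[D\mid A\text{ open}]=1+\frac{\E[D]}{f(x+y)}=1+\frac{W(x)+W(y)-W(x+y)}{f(x+y)}\ge0.\qedhere
\]
\end{proof}

Apply an adaptive rule to $N\sim\poi(x)$ users and multiply all marks by $x$. This is the protocol that admits $[0,x)$ in slot $1$, follows the rule until the CRI ends in slot $l$, and then stays idle. It satisfies
\begin{equation}\label{eq:ends}
\E[Z_1]=1+W(x)-cx,\qquad Z_l=l-cN\quad\text{on }\{l<\infty\}.
\end{equation}
We first record a consequence that has no error term.

\begin{corollary}
With $\poi(x)$ users, every adaptive rule has $\E[l]\ge1+W(x)>cx$. The fair rule is exactly optimal among adaptive rules whenever $x\le x_*$ or $\psi(x)=c$.
\end{corollary}

\begin{proof}
We may assume $\E[l]<\infty$. Optional stopping gives $\E[Z_l]\ge\E[Z_1]$, and \eqref{eq:ends} gives the bound. The fair rule has $\E[l]=1+V(x)$, and $V(x)=W(x)$ for the stated $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
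Run the given rule on $N\sim\poi(n)$ users and let $T=\lfloor cn\rfloor$. On the event $\{N=n,\ l\le cn-\delta\}$ we have $l\le T$, and $Z_{l\wedge T}\le-\delta$ by \eqref{eq:ends}. The Azuma--Hoeffding inequality for the stopped submartingale bounds the probability of this event by $\exp(-\delta^2/(2\beta^2cn))$. Given $N=n$, the variable $l$ has the law of $l_n$. Also $\P(N=n)\ge1/(\ex\sqrt n)$ by Stirling's bound. Hence
\[
\P(l_n\le cn-\delta)\le\ex\sqrt n\,\exp\Big(-\frac{\delta^2}{2\beta^2cn}\Big).
\]
For $\delta=\beta\sqrt{3cn\log n}$ we get $cn-L_n\le\delta+cn\,\P(l_n\le cn-\delta)\le\delta+\ex c$.
\end{proof}

\subsection{An optimal adaptive rule}\label{sec:rule}

By \eqref{eq:Vpsi}, the fair rule spends about $c$ slots per user in a cell whose mean load is a large element of $G=\{2^ix_*:i\in\Z\}$. We use the packets already decoded to aim at such loads.

For an integer $m\ge0$, let $y=y(m)$ be the element of $G$ in $[\sqrt{m+1},2\sqrt{m+1})$, and let $r=r(m)=\lceil(m+1)/y\rceil$. Then
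\begin{equation}\label{eq:ry}
m+1\le ry\le m+3\sqrt{m+1},\qquad r\le2y,\qquad 1\le r\le m+1.
\end{equation}

\begin{lemma}\label{lem:quad}
For all integers $m\ge0$ and real $\mu\ge0$, with $r=r(m)$,
\[
r\big(1+V(\mu/r)\big)\le c\mu+C\Big(1+\frac{(\mu-m)^2}{m+1}\Big).
\]
\end{lemma}

\begin{proof}
Let $y=y(m)\ge1$. We claim that for all $x\ge0$,
\begin{equation}\label{eq:quad}
1+V(x)\le cx+C\,\frac{1+(x-y)^2}y.
\end{equation}
If $|x-y|\le y/2$, Taylor's theorem at the minimum $x_*$ gives $\psi(x)=\psi(x_*x/y)\le c+C(x/y-1)^2$. Also $h(x)\le1-f(y)\le C/y$. So \eqref{eq:quad} follows from \eqref{eq:Vpsi}. If $|x-y|>y/2$, then $1+x\le2y+|x-y|\le10(x-y)^2/y$, and \eqref{eq:quad} follows from $V(x)\le Cx$.

Put $x=\mu/r$ in \eqref{eq:quad} and multiply by $r$. The error term becomes $C\big(r/y+(\mu-ry)^2/(ry)\big)$, and \eqref{eq:ry} completes the proof.
\end{proof}

For $j\ge1$ let $A_j=[2^{-j},2^{1-j})$ and $m_j=N([0,2^{-j}))$. The rule has two stages.
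\begin{enumerate}
\item Halve the leftmost cell until it is closed. If this takes $J\ge0$ cuts, the cells are now $[0,2^{-J}),A_J,\dots,A_1$.
\item For $j=J,J-1,\dots,1$, if $A_j$ is open, divide it into $r(m_j)$ equal pieces, cutting from the left while the remainder is open. Resolve each open piece with the fair rule.
\end{enumerate}
When $A_j$ is reached, $[0,2^{-j})$ is a union of closed cells, so $m_j$ is known. The rule is thus adaptive, and it does not use $n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
For every $j\ge1$, whether or not $j\le J$, let $T_j$ be $r(m_j)$ plus the number of cuts that the fair rule would make in the $r(m_j)$ equal pieces of $A_j$. Creating $A_j$ takes one cut, and dividing it takes at most $r(m_j)-1$. Hence
\begin{equation}\label{eq:sumT}
l_n\le1+\sum_{j\ge1}T_j\mathbf 1\{J\ge j\}.
\end{equation}
Write $\nu=n2^{-j}$, $q=1/(2^j-1)$ and $j_0=\lceil\log_2n\rceil$.

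Let first $j\le j_0$, so that $\nu>1/2$. Given $m_j$, the other $n-m_j$ marks are independent and uniform in $[2^{-j},1)$. Each piece of $A_j$ then contains $\bin(n-m_j,q/r(m_j))$ marks. With $\mu=(n-m_j)q$, Lemmas~\ref{lem:fair} and~\ref{lem:quad} give
\[
\E[T_j\mid m_j]\le c\mu+C\Big(1+\frac{(\mu-m_j)^2}{m_j+1}\Big)+q(3+\log_2n).
\]
Here $\E[\mu]=\nu$ and $\mu-m_j=(1+q)(\nu-m_j)$, with $q\le1$. As $m_j\sim\bin(n,2^{-j})$, we have $\E[1/(m_j+1)]\le1/\nu$. Expanding the square,
\[
\E\Big[\frac{(m_j-\nu)^2}{m_j+1}\Big]=(\nu+1)^2\,\E\Big[\frac1{m_j+1}\Big]-(\nu+1)\le1+\frac1\nu\le3.
\]
Therefore $\E[T_j]\le cn2^{-j}+C+2^{1-j}(3+\log_2n)$. The sum of these bounds over $j\le j_0$ is at most $cn+C\log n$.

Now let $j>j_0$. The event $J\ge j$ requires $[0,2^{1-j})$ to be open, so its probability is at most $2\nu$. By \eqref{eq:ry} and the second bound in \eqref{eq:fair}, $\E[T_j-1]\le\E[m_j]+C\,\E[N(A_j)]\le C\nu$. Thus $\E[T_j\mathbf 1\{J\ge j\}]\le Cn2^{-j}$, and the sum over $j>j_0$ is at most $C$. Inserting both estimates in \eqref{eq:sumT} gives $L_n\le cn+C\log n$. Together with statement 1, this shows that the maximal throughput is $1/c$.
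\end{proof}

\subsection{Known collision sizes}

\begin{proof}[Proof of Theorem~\ref{thm:genie}]
Let $(\varepsilon_0,\varepsilon_1,\varepsilon_2,\varepsilon_3)=(84,-37,10,1)$ and $\varepsilon_k=0$ for $k\ge4$. Let $Y_t$ be the sum of $\varepsilon_{N(A)}$ over the current cells after slot $t\wedge l_n$. Given all the counts, the marks in each cell are independent and uniform. Cutting a cell with $m\ge2$ marks at relative position $q\in(0,1)$ thus changes $Y$ on average by
\[
\Delta_m=\E[\varepsilon_X]+\E[\varepsilon_{m-X}]-\varepsilon_m,\qquad X\sim\bin(m,q).
\]
With $\sigma=q(1-q)\le1/4$, expansion gives
\[
\Delta_2=\Delta_3=84(1-4\sigma)\ge0,\qquad\Delta_4=(1-4\sigma)(84-144\sigma)\ge0.
\]
For $m\ge5$ put $x=mq/(1-q)$. Using $x^3\ge8x^2-16x$,
\begin{align*}
\frac{\E[\varepsilon_X]}{(1-q)^m}&=84-37x+5\Big(1-\frac1m\Big)x^2+\frac16\Big(1-\frac1m\Big)\Big(1-\frac2m\Big)x^3\\
&\ge84-37x+4x^2+0.08x^3\ \ge\ 84-38.28x+4.64x^2.
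\end{align*}
The last quadratic has negative discriminant, so $\E[\varepsilon_X]>0$. By symmetry $\E[\varepsilon_{m-X}]>0$, and hence $\Delta_m>0$.

So $Y$ is a submartingale with bounded increments, and $Y_1=\varepsilon_n\ge0$. At the end there are $l_n$ cells, each with $k\in\{0,1\}$ marks, and $\varepsilon_k=84-121k$ for these $k$. If $L_n<\infty$, optional stopping gives $84L_n-121n\ge0$. For the fair rule and $n=4$, we have $\Delta_2=\Delta_3=\Delta_4=0$ and $\varepsilon_4=0$, so equality holds.
\end{proof}

\subsection{Stability analysis}

\begin{proof}[Proof of Theorem~\ref{thm:mst}]
Proposition~\ref{prop:sub}, the Azuma--Hoeffding inequality and the Borel--Cantelli lemma give $\liminf Z_t/t\ge0$ almost surely. Let $N_t=N([0,\lambda t))$, so that $N_t/t\to\lambda$ almost surely. The closed cells hold $N_t-B_t$ marks, and there are at most $B_t$ open cells. Hence $Z_t\le t-c(N_t-B_t)+bB_t$, and
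\[
\liminf_{t\to\infty}\frac{B_t}t\ge\frac{c\lambda-1}{b+c}\qquad\text{almost surely}.
\]
This proves the first claim.

Under gated access, the marks in an admitted cell are independent and uniform given their number. A CRI with $n$ users is followed by one with $\poi(\lambda l_n)$ users. This defines an irreducible Markov chain whose next state has finite mean $\lambda L_n$. If $\lambda c<1$, Theorem~\ref{thm:main}(2) gives $\lambda L_n\le n-1$ for all large $n$. Foster's criterion yields positive recurrence.
\end{proof}

\section{Discussion and Conclusion}

The function $\psi$ gives every entry of Table~\ref{tab}. Its maximum is the cost per user of $\ps$, its logarithmic mean is the least cost of a static rule, and its minimum is the least cost of an adaptive rule. So the oscillating term, which was left out of the optimization in \cite{VDSK}, measures exactly what adaptation can gain.

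Some questions remain open. For known $n$, we have located the second-order term of the optimal $L_n$ only between $-C\sqrt{n\log n}$ and $C\log n$. For known collision sizes, Theorem~\ref{thm:genie} does not identify the asymptotic optimum. Finally, Theorem~\ref{thm:main}(4) concerns $\liminf n/L_n$, and does not decide whether gated access with $\ps$ is stable for $\lambda$ between $1/\max\psi$ and $1/\min\psi$.

\end{document}
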